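\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\ineg}{{\smallsmile}}
\newcommand{\uneg}{{\smallfrown}}
\newcommand{\con}{\mathsf{C}}
\newcommand{\und}{\mathsf{D}}
\newcommand{\Ra}{\Rightarrow}
\newcommand{\Dia}{\lozenge}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathrm{G}}
\newcommand{\Pz}{\mathrm{P}}
\newcommand{\cls}[1]{\mathbf{#1}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\rBox}{[\mathrm{Box}_\pi]}
\newcommand{\rSer}{[\mathrm{Ser}_\pi]}
\newcommand{\rRef}{[\mathrm{Ref}]}
\newcommand{\rFan}[1]{[\mathrm{Fan}_{#1}]}
\newcommand{\lead}[1]{\medskip\noindent\textbf{#1.}\ }
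\DeclareMathOperator{\cl}{cl}

\begin{document}

\title{The reach of analytic sequent systems for negative modalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Negative modalities, sequent systems, analyticity, Euclidean frames, cut-admissibility.}

\begin{abstract}
Lahav, Marcos and Zohar gave analytic sequent systems for eight logics of the negative modalities `unnecessity' and `impossibility'. They left open the case of Euclidean frames, further combinations of frame properties, and cut-admissibility for symmetric frames. We consider all classes of frames defined by any combination of seriality, functionality, and conditions of the form `every world $h$ steps away from $w$ sees every world $j$ steps away from $w$'. Soundness, completeness and analyticity are understood for derivations from assumed sequents. We prove that exactly nineteen of these classes have a sound, complete and analytic ordinary sequent calculus with a bounded number of premises per inference. The class of Euclidean frames is not one of them. However, every class in the family has a finite system that is analytic once a bounded number of negations may be prefixed to subformulas, and for Euclidean frames one negation suffices. We also show that cut is not admissible in the two systems of Lahav, Marcos and Zohar for symmetric frames.
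\end{abstract}

\maketitle

\section{Subformulas, and how far they go}
\label{sec:intro}

\lead{Two ways of denying}
In a Kripke model a sentence may be denied because it fails at some accessible world, or because it fails at all of them. The first reading gives a paraconsistent negation $\ineg$, and the second a paracomplete negation $\uneg$. Each may be accompanied by an adjustment connective, which records whether the negation behaves classically on a given sentence (cf.~\cite{Mar}). Adding these four connectives to the language of bounded distributive lattices yields logics that have the replacement property, yet need not contain a classical negation. The weakest of them received a sequent system in~\cite{DM}.

\lead{Eight systems and three questions}
Using the theory of basic sequent systems from~\cite{LA}, Lahav, Marcos and Zohar~\cite{LMZ} obtained analytic systems for eight classes of frames: arbitrary, serial, reflexive, functional, symmetric, transitive, serial transitive and serial symmetric. For the six classes that do not involve symmetry they also proved cut-admissibility. Among the questions they left open are the following. Is there an analytic system for Euclidean frames? Which other combinations of frame properties can be treated? Is cut admissible in their system $\mathrm{PKB}$ for symmetric frames? The model theory of these languages has since been developed in~\cite{GMS}, but we know of no published answer to the three questions.

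\lead{Positive relatives}
More is known about the usual language with $\Box$ and classical negation. Of the fifteen logics axiomatized by D, T, B, 4 and 5, thirteen have sequent calculi with the subformula property (cf.~\cite{Tak92,Tak18}). For the remaining two, K5 and KD5, Takano~\cite{Tak01} obtained that property after enlarging the notion of subformula. There are general criteria for a given calculus to be analytic in one sense or another (cf.~\cite{LA,BG,CLR23}), and there are limitative results on cut-free calculi with rules of a prescribed format (cf.~\cite{LP}). Our question is whether a logic has \emph{any} analytic calculus, when cut is allowed and nothing is prescribed except a bound on the number of premises.

\lead{Drawing the line}
We answer that question for an infinite family of classes of frames, here called path classes. The family contains the eight classes of~\cite{LMZ} and the class of Euclidean frames, and it is closed under intersections. Analyticity is taken in the sense of~\cite{LMZ}, which covers derivations from assumed sequents. Exactly nineteen path classes turn out to have a sound, complete and analytic calculus with boundedly many premises. Thirteen correspond to the logics just mentioned, four consist of functional frames, and two are less familiar classes of transitive frames. For every other path class, analyticity is restored by allowing a fixed number of negations in front of subformulas. For Euclidean frames the least such number is one. As for $\mathrm{PKB}$, it does not admit cut.

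\lead{The road ahead}
Section~\ref{sec:setting} fixes the terminology and states the main theorem. Section~\ref{sec:systems} presents the nineteen systems and deals with cut. Section~\ref{sec:price} develops a method for proving that no analytic calculus exists, and Section~\ref{sec:classes} applies it to all the remaining path classes. Section~\ref{sec:regained} shows how to recover analyticity for them.

\section{On signs, paths and calculi}
\label{sec:setting}

\subsection{Adding signs}
Formulas are built from propositional variables by $\land,\lor,\top,\bot$, the \textsl{negations} $\ineg,\uneg$, and the adjustment connectives $\con,\und$. A \textsl{frame} $\tup{W,R}$ is a nonempty set with a binary relation, and a \textsl{model} also assigns truth-values to the variables at each world. We write $R^m(w)$ for the set of endpoints of paths of length $m$ from $w$, and put $R(w)=R^1(w)$ and $R^+(w)=\bigcup_{m\geq1}R^m(w)$. A world with no successors is a \textsl{dead end}. The lattice connectives are interpreted classically at each world, and
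\[
\begin{array}{lcl}
w\Vdash\ineg\varphi &\text{iff}& v\not\Vdash\varphi\text{ for some }v\in R(w),\\
w\Vdash\uneg\varphi &\text{iff}& v\not\Vdash\varphi\text{ for every }v\in R(w),\\
w\Vdash\con\varphi &\text{iff}& w\not\Vdash\varphi\text{ or }w\not\Vdash\ineg\varphi,\\
w\Vdash\und\varphi &\text{iff}& w\not\Vdash\varphi\text{ and }w\not\Vdash\uneg\varphi.
\end{array}
\]
A \textsl{sequent} $\Gamma\Ra\Delta$ is a pair of finite sets of formulas. It holds at a world if some member of $\Gamma$ fails there or some member of $\Delta$ holds there. It is \textsl{valid} in a model if it holds at every world. Given a class of frames $\E$, an \textsl{$\E$-model of} a set $S$ of sequents is a model, based on a frame in $\E$, in which all members of $S$ are valid. We write $S\models_\E s$ if $s$ is valid in every $\E$-model of~$S$.

It will be convenient to use \textsl{signed formulas} $+\varphi$ and $-\varphi$, which hold where $\varphi$ holds and where $\varphi$ fails, respectively. The sign $+$ is usually omitted, and $\ov\alpha$ is $\alpha$ with the opposite sign. Set
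\[
\Box(+\varphi)=-\ineg\varphi,\qquad \Box(-\varphi)=+\uneg\varphi,\qquad \Dia\alpha=\ov{\Box\ov\alpha}.
\]
Then $\Box\alpha$ holds at $w$ iff $\alpha$ holds at every successor of $w$, and $\Dia\alpha$ holds at $w$ iff $\alpha$ holds at some successor. For finite sets $A,B$ of signed formulas, $A\Ra B$ abbreviates the ordinary sequent obtained by moving each negatively signed formula to the other side and erasing the signs. Thus $A\Ra\alpha$ and $A,\ov\alpha\Ra$ are the same sequent, and every sequent has the form $A\Ra$. All this is notation only: nothing has been added to the language.

\subsection{Path classes}
For $h,j\geq0$, consider the frame condition
\[
[h,j]\qquad R^h(w)\times R^j(w)\subseteq R\quad\text{for every }w\in W.
\]
Reflexivity ($\cls T$), symmetry ($\cls B$), transitivity ($\cls 4$) and the Euclidean property ($\cls 5$) are $[0,0]$, $[1,0]$, $[0,2]$ and $[1,1]$. A frame is \textsl{serial} ($\cls D$) if it has no dead ends, and \textsl{functional} ($\cls F$) if $R$ is a total function. A \textsl{path class} is the class of all frames satisfying some set, possibly infinite, of conditions chosen among seriality, functionality and the conditions $[h,j]$. We name classes by appending letters to $\cls K$, the class of all frames.

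Two further path classes will be needed. The class $\cls{K45}^*$ is defined by $[0,2]$ and $[2,1]$, and the class $\cls{KB4}^*$ by $[0,2]$ and $[2,0]$. To describe them, call a frame a \textsl{cluster} if $R=W\times W$. Consider also frames with at least two worlds, in which one world has no predecessor and sees all the others. Such a frame is a \textsl{lollipop} if those other worlds form a cluster, and a \textsl{fan} if they are dead ends.

\begin{lemma}\label{lem:six}
The point-generated frames of the following classes are:
\[
\begin{array}{ll@{\qquad}ll}
\cls{KT45}: & \text{clusters} & \cls{KD45}: & \text{clusters, lollipops}\\
\cls{KB4}: & \text{clusters, the dead end} & \cls{K45}: & \text{clusters, lollipops, the dead end}\\
\cls{KB4}^*: & \text{clusters, the dead end, fans} & \cls{K45}^*: & \text{clusters, lollipops, the dead end, fans.}
\end{array}
\]
\end{lemma}
\begin{proof}
The first two rows are standard, and the frames in the last row clearly satisfy the required conditions. Conversely, take a transitive frame generated by $w$. If $R^2(w)$ is empty, the frame is a dead end or a fan. Otherwise pick $y\in R^2(w)$. Under $[2,1]$ we get $R(w)\subseteq R(y)\subseteq R^2(w)$, whence $R(w)\times R(w)\subseteq R$, and the frame is a cluster or a lollipop. Under $[2,0]$ we get $yRw$, hence $wRw$ and $R(w)\subseteq R^2(w)$. So every world sees $w$, and the frame is a cluster.
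\end{proof}

\subsection{Analytic calculi}
Following~\cite{LMZ}, let $\prec$ be the least transitive relation that includes the proper subformula relation and satisfies $\ineg\varphi\prec\con\varphi$ and $\uneg\varphi\prec\und\varphi$. It is well-founded. A set of formulas is \textsl{closed} if it is downward closed under $\prec$, and $\cl(S)$ is the least closed set containing the formulas of the sequents in $S$. For closed $X$, let $X^k$ consist of the members of $X$ prefixed by at most $k$ negations. This set is closed, it is finite if $X$ is, and $X^0=X$. An \textsl{$X$-sequent} is a sequent whose formulas belong to $X$.

By a \textsl{calculus} we mean an arbitrary set of inferences, each leading from finitely many sequents to a sequent. A calculus is
\begin{itemize}
\item \textsl{bounded} if, for some $N$, every inference has at most $N$ premises;
\item \textsl{adequate} for $\E$ if $s$ is derivable from $S$ exactly when $S\models_\E s$;
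\item \textsl{$\prec_k$-analytic} if, whenever $s$ is derivable from $S$, it has a derivation from $S$ consisting of $X^k$-sequents, where $X=\cl(S\cup\{s\})$.
\end{itemize}
For $k=0$ the last property is the \textsl{$\prec$-analyticity} of~\cite{LMZ}. A calculus has \textsl{strong cut-admissibility} if, whenever $s$ is derivable from $S$, it has a derivation from $S$ whose cut formulas all occur in $S$. Throughout, $S$ ranges over finite sets. Some restriction such as boundedness is needed to make the existence of analytic calculi an issue, since the set of all sound inferences is trivially adequate and $\prec$-analytic.

The calculi that we construct will be finite basic systems in the sense of~\cite{LA}. In our notation, a \textsl{context relation} $\pi$ is a finite set of pairs $\tup{\alpha;\alpha'}$ of signed formulas. A set $A$ is \textsl{$\pi$-related} to $A'$ if $A=\{\alpha_1,\dots,\alpha_n\}$ and $A'=\{\alpha_1',\dots,\alpha_n'\}$ for some substitution instances $\tup{\alpha_i;\alpha'_i}$ of members of $\pi$, with $n\geq0$. A \textsl{basic rule} has a conclusion and finitely many premises, each carrying a context relation. It is applied by making a substitution and then adding, for each premise, a set $A$ to that premise and a related set $A'$ to the conclusion. A \textsl{finite basic system} consists of identity, cut, weakening and finitely many basic rules. Such a system is bounded.

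\begin{theorem}\label{thm:main}
Let $\E$ be a path class.
\begin{enumerate}
\item The following are equivalent:
\begin{enumerate}
\item $\E$ is one of the nineteen classes
\begin{gather*}
\cls{K},\ \cls{KD},\ \cls{KT},\quad \cls{KB},\ \cls{KDB},\ \cls{KTB},\quad \cls{K4},\ \cls{KD4},\ \cls{KT4},\\
\cls{K45},\ \cls{KD45},\ \cls{KT45},\ \cls{KB4},\ \cls{K45}^*,\ \cls{KB4}^*,\quad \cls{KF},\ \cls{KFT},\ \cls{KFB},\ \cls{KF4};
\end{gather*}
\item some finite basic system is adequate for $\E$, is $\prec$-analytic, and has strong cut-admissibility;
\item some bounded calculus is adequate for $\E$ and $\prec$-analytic.
\end{enumerate}
\item For some $k$, depending on $\E$, there is a finite basic system that is adequate for $\E$ and $\prec_k$-analytic. For $\cls{K5}$ and $\cls{KD5}$ the least such $k$ is $1$.
\end{enumerate}
\end{theorem}

The implication from (b) to (c) is trivial. Section~\ref{sec:systems} shows that (a) implies (b), Sections~\ref{sec:price} and~\ref{sec:classes} show that (c) implies (a), and Section~\ref{sec:regained} proves (2). The cut-admissibility in (b) is a by-product of analyticity, obtained by turning certain analytic cuts into basic rules.

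\section{Proof systems for nineteen classes}
\label{sec:systems}

\subsection{The rules}
Let $\Pz$ consist of identity $\varphi\Ra\varphi$, cut, weakening, the classical rules for $\land,\lor,\top,\bot$, and the following rules from~\cite{DM,LMZ}:
\[
\frac{\Gamma\Ra\varphi,\Delta\quad\Gamma\Ra\ineg\varphi,\Delta}{\Gamma,\con\varphi\Ra\Delta}\qquad
\frac{\Gamma,\varphi,\ineg\varphi\Ra\Delta}{\Gamma\Ra\con\varphi,\Delta}\qquad
\frac{\Gamma\Ra\varphi,\uneg\varphi,\Delta}{\Gamma,\und\varphi\Ra\Delta}\qquad
\frac{\Gamma,\varphi\Ra\Delta\quad\Gamma,\uneg\varphi\Ra\Delta}{\Gamma\Ra\und\varphi,\Delta}
\]
Say that an edge $wRv$ \textsl{respects} a pair $\tup{\alpha;\alpha'}$ if, in every instance of the pair, the first component holds at $v$ whenever the second holds at $w$. Let $\beta$ range over $+q$ and $-q$, for a variable $q$. Every edge respects the pairs $\tup{\beta;\Box\beta}$, which make up the context relation $\pi_{\mathrm K}$. We shall use the following additional pairs:
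\[
\begin{array}{c|l|l}
\text{name}&\text{pair}&\text{respected by }wRv\text{ if}\\\hline
b&\tup{\ov{\Box\beta};\ov\beta}& vRw\rule{0pt}{2.7ex}\\
4&\tup{\Box\beta;\Box\beta}& R(v)\subseteq R(w)\\
5&\tup{\ov{\Box\beta};\ov{\Box\beta}}& R(w)\subseteq R(v)\\
e&\tup{\Box\beta;\ov{\Box\beta}}& R(v)=\varnothing\\
f&\tup{\ov\beta;\ov{\Box\beta}}& R(w)=\{v\}\\
c&\tup{\Box\beta;\beta}& R(v)=\{w\}\\
i&\tup{\beta;\beta}& v=w
\end{array}
\]
A subscript on $\pi$ lists the pairs that are added to $\pi_{\mathrm K}$. In the rules below, $A$ is $\pi$-related to $A'$, $A_1$ is $\pi_{4e}$-related to $A_1'$, and $A_2$ is $\pi_{45}$-related to $A_2'$:
\begin{gather*}
\rBox\ \frac{A\Ra\alpha}{A'\Ra\Box\alpha}\qquad\quad
\rSer\ \frac{A\Ra}{A'\Ra}\qquad\quad
\rRef\ \frac{}{\Box\alpha\Ra\alpha}\\[1mm]
\rFan1\ \frac{A_1\Ra\alpha_1\qquad A_2\Ra\alpha_2}{A_1',A_2'\Ra\Box\alpha_1,\Box\alpha_2}\qquad\quad
\rFan2\ \frac{A_1\Ra\alpha_1}{A_1',\Box\alpha\Ra\Box\alpha_1,\alpha}
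\end{gather*}
Each stands for finitely many basic rules, one for each choice of signs. Table~\ref{tab:systems} defines a system $\G_\E$ for each of the nineteen classes.

\begin{table}[ht]
\begin{tabular}{l|l|l}
Class $\E$ & Rules added to $\Pz$ & $\pi$\\\hline\hline
$\cls{K},\cls{KD},\cls{KT}$ & $\rBox$; also $\rSer$ for $\cls D$, $\rRef$ for $\cls T$ & $\pi_{\mathrm K}$\\
$\cls{KB},\cls{KDB},\cls{KTB}$ & likewise & $\pi_b$\\
$\cls{K4},\cls{KD4},\cls{KT4}$ & likewise & $\pi_4$\\
$\cls{K45},\cls{KD45},\cls{KT45}$ & likewise & $\pi_{45}$\\
$\cls{KB4}$ & $\rBox$ & $\pi_{45b}$\\\hline
$\cls{K45}^*$ & $\rFan1$ & \\
$\cls{KB4}^*$ & $\rFan1$, $\rFan2$ & \\\hline
$\cls{KF},\cls{KFT},\cls{KFB},\cls{KF4}$ & $\rSer$ & $\pi_f,\ \pi_{fi},\ \pi_{fbc},\ \pi_{f45}$\\\hline
\end{tabular}
\medskip
\caption{The systems $\G_\E$}\label{tab:systems}
\end{table}

These systems are sound. Indeed, when all edges respect $\pi$, a failure of the conclusion of $\rBox$ at $w$ yields a failure of its premise at a successor of $w$. The same goes for $\rSer$ on serial frames, and $\rRef$ is valid on reflexive frames. For the fan rules we use Lemma~\ref{lem:six}. If all successors of $w$ are dead ends, a failure of the conclusion at $w$ yields a failure of $A_1\Ra\alpha_1$ at a successor. Otherwise $R(v)=R(w)$ for all $v\in R(w)$, and a failure of the conclusion of $\rFan1$ at $w$ yields a failure of $A_2\Ra\alpha_2$. In $\cls{KB4}^*$ such a world $w$ is moreover reflexive, so the conclusion of $\rFan2$ holds at it.

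\subsection{Completeness and analyticity}
Let $X$ be finite and closed, and let $X^\pm$ be the set of its signed members. Note that $\Box\alpha\in X^\pm$ implies $\alpha\in X^\pm$. An \textsl{$X$-type} is a subset of $X^\pm$ containing exactly one of $+\varphi$ and $-\varphi$ for each $\varphi\in X$. Every world of a model has an $X$-type, which is then said to be \textsl{realized} in the model. A type $t$ \textsl{refutes} $A\Ra$ if $A\subseteq t$, and an $X$-sequent is \textsl{valid on} a set $T$ of $X$-types if no member of $T$ refutes it. We call $T$
\begin{itemize}
\item \textsl{$\G$-stable} if every inference of $\G$ consisting of $X$-sequents preserves validity on $T$;
\item \textsl{realizable in $\E$} if each $t\in T$ is realized in an $\E$-model all of whose $X$-types lie in $T$.
\end{itemize}

A type is \textsl{coherent} if it obeys the truth conditions for $\land,\lor,\top,\bot,\con,\und$. Types of worlds are coherent. So are the members of a $\Pz$-stable set: the sequents expressing those conditions, such as $\con\varphi,\varphi,\ineg\varphi\Ra$, follow by one rule of $\Pz$ from premises that no type refutes.

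\begin{lemma}\label{lem:label}
Let $\lambda$ label the worlds of a frame with coherent $X$-types. Suppose that, for all worlds $w$ and all $\Box\alpha\in X^\pm$, we have $\Box\alpha\in\lambda(w)$ iff $\alpha\in\lambda(v)$ for every $v\in R(w)$. If the variables are evaluated according to $\lambda$, then each world $w$ has type $\lambda(w)$.
\end{lemma}
\begin{proof}
By induction on $\prec$. The hypothesis covers $\ineg\varphi$ and $\uneg\varphi$, through $\Box(+\varphi)$ and $\Box(-\varphi)$. Coherence covers the other connectives.
\end{proof}

\begin{lemma}\label{lem:stable}
For $\E$ in Table~\ref{tab:systems}, every $\G_\E$-stable set $T$ is realizable in $\E$, by finite models.
\end{lemma}
\begin{proof}
Put $B(t)=\{\alpha\mid\Box\alpha\in t\}$. Let $\pi(t)$ be the set of those $\alpha\in X^\pm$ for which $\tup{\alpha;\alpha'}$ is an instance of a member of $\pi$, for some $\alpha'\in t$.

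\smallskip\noindent\textbf{[Systems with $\rBox$]}
Take $T$ as the set of worlds, with $tRt'$ iff $\pi(t)\subseteq t'$. Then $tRt'$ implies $B(t)\subseteq t'$. If $\Box\alpha\in X^\pm\setminus t$, then $t$ refutes the conclusion of an application of $\rBox$ with premise $\pi(t)\Ra\alpha$. By stability there is $t'\in R(t)$ with $\alpha\notin t'$. So Lemma~\ref{lem:label} applies to the identity labelling. In the same way $\rSer$ makes $R$ serial. Spelled out, $tRt'$ means:
\[
\begin{array}{ll@{\qquad}ll}
\pi_{\mathrm K}: & B(t)\subseteq t' & \pi_{45}: & B(t)=B(t')\subseteq t'\\
\pi_b: & B(t)\subseteq t'\text{ and }B(t')\subseteq t & \pi_{45b}: & B(t)=B(t')\subseteq t\cap t'\\
\pi_4: & B(t)\subseteq t'\cap B(t').
\end{array}
\]
These relations are symmetric, transitive or Euclidean as required. Finally, $\rRef$ gives $B(t)\subseteq t$, and hence reflexivity.

\smallskip\noindent\textbf{[Systems with $\rFan1$]}
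Let $t\in T$. The set $\pi_{4e}(t)$ consists of $B(t)$ and all the members of $X^\pm$ of the form $\Box\beta$. Suppose first that for each $\Box\alpha\in X^\pm\setminus t$ some member of $T$ refutes $\pi_{4e}(t)\Ra\alpha$. Label a root by $t$, and give it dead ends labelled by those members as its successors. Lemma~\ref{lem:label} applies to the resulting fan or dead end.

Otherwise, $\pi_{4e}(t)\Ra\alpha_1$ is valid on $T$ for some $\Box\alpha_1\in X^\pm\setminus t$. Put
\[
U=\{t'\in T\mid B(t)=B(t')\subseteq t'\}.
\]
Stability under $\rFan1$ gives, for each $\Box\alpha_2\in X^\pm\setminus t$, a member of $U$ that omits $\alpha_2$. In particular $U\neq\varnothing$. Hence Lemma~\ref{lem:label} applies to the lollipop with cluster $U$ and a new root labelled $t$. If $\rFan2$ is present, stability also gives $B(t)\subseteq t$. Then $t\in U$, and we use the cluster $U$ alone.

\smallskip\noindent\textbf{[Functional classes]}
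Write $t\rhd t'$ if, for all $\Box\alpha\in X^\pm$, we have $\Box\alpha\in t$ iff $\alpha\in t'$. By $\rSer$, each $t\in T$ has some $t'\in T$ with $\pi(t)\subseteq t'$, and then $t\rhd t'$. For $\cls{KF}$, choose one such $t'$ as the successor of each $t$. For $\cls{KFT}$ we have $t'=t$, and use a single reflexive world. For $\cls{KFB}$ we also have $t'\rhd t$, and use a two-world cycle. For $\cls{KF4}$ we have $B(t')=B(t)$, so $t'\rhd t'$, and we use a two-world lollipop. Lemma~\ref{lem:label} applies in each case.
\end{proof}

\begin{lemma}\label{lem:canon}
Let $\G$ be a calculus that includes $\Pz$, and let $S$ be a set of $X$-sequents. There is a $\G$-stable set $T$ of $X$-types such that an $X$-sequent is valid on $T$ iff it has a derivation from $S$ consisting of $X$-sequents.
\end{lemma}
\begin{proof}
Let $T$ be the set of types $t$ for which $t\Ra$ has no such derivation. If $A\Ra$ has one, then by weakening so does $t\Ra$ for each $t\supseteq A$. Conversely, $A\Ra$ follows from the sequents $t\Ra$ with $t\supseteq A$ by cuts on members of $X$, or by identity and weakening if there is no such $t$. Stability follows from this equivalence.
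\end{proof}

\begin{corollary}\label{cor:analytic}
For $\E$ in Table~\ref{tab:systems}, the system $\G_\E$ is adequate for $\E$ and $\prec$-analytic.
\end{corollary}
\begin{proof}
Let $S\models_\E s$, and take $T$ from Lemma~\ref{lem:canon} for $X=\cl(S\cup\{s\})$. The members of $S$ are valid on $T$, and $T$ is realizable in $\E$. Hence $s$ is valid on $T$.
\end{proof}

\subsection{Around cut}
The systems $\G_{\cls{KB}}$ and $\G_{\cls{KDB}}$ are the systems $\mathrm{PKB}$ and $\mathrm{PKDB}$ of~\cite{LMZ}, written with signs.

\begin{proposition}\label{prop:PKB}
The sequent $\ineg\ineg(p\lor q)\Ra p,q$ is derivable in $\mathrm{PKB}$ and in $\mathrm{PKDB}$, but has a cut-free derivation in neither.
\end{proposition}
\begin{proof}
Call this sequent $s$, and put $\theta=\ineg\ineg(p\lor q)$. Since $+\theta=\Dia\Box(p\lor q)$, the sequent is valid on symmetric frames, hence derivable. Each proper subsequent of $s$ fails in some model with a single reflexive world. So a topmost occurrence of $s$ in a cut-free derivation does not come from weakening. By its shape, it must come from $\rBox$ or $\rSer$ with $\pi=\pi_b$. In either case the premise is a subsequent of
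\[
\ineg p,\ineg q\Ra\ineg(p\lor q),\uneg\theta .
\]
Take a two-world cluster with $p$ true only at one world and $q$ true only at the other. There $\ineg p$, $\ineg q$ and $\theta$ hold everywhere, while $\ineg(p\lor q)$ and $\uneg\theta$ hold nowhere. This contradicts soundness.
\end{proof}

The format of basic rules is liberal enough to absorb such cuts. Say that $\chi$ is \textsl{just below} $\psi$ if it is an immediate subformula of $\psi$, or if $\tup{\chi,\psi}$ has the form $\tup{\ineg\varphi,\con\varphi}$ or $\tup{\uneg\varphi,\und\varphi}$. Let $\G_\E^+$ extend $\G_\E$ by the \textsl{splitting rules}
\[
\frac{A,\gamma,\chi\Ra\qquad A,\gamma\Ra\chi}{A,\gamma\Ra}\qquad\text{where $\gamma$ is $+\psi$ or $-\psi$, and $\chi$ is just below $\psi$.}
\]
These are finitely many sound basic rules.

\begin{proposition}\label{prop:cut}
For $\E$ in Table~\ref{tab:systems}, the system $\G_\E^+$ is adequate for $\E$, is $\prec$-analytic, and has strong cut-admissibility.
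\end{proposition}
\begin{proof}
Fix $S$. Call a sequent $s$ \textsl{reached} if it has a derivation from $S$ in $\G_\E^+$ that consists of $\cl(S\cup\{s\})$-sequents and applies cut only to formulas occurring in $S$. We show that $S\models_\E s$ implies that $s$ is reached, by induction on the size of $X=\cl(S\cup\{s\})$. Let $T$ be the set of $X$-types $t$ such that $t\Ra$ is not reached.

We claim that every $X$-sequent $s'$ valid on $T$ is reached. For each type $t$ refuting $s'$ the sequent $t\Ra$ is reached, so $S\models_\E s'$ by soundness. If $\cl(S\cup\{s'\})\neq X$, the induction hypothesis applies. If some formula occurs on both sides of $s'$, use identity and weakening. In the remaining case, work upwards from $s'$, first cutting on the formulas of $S$ that are absent from it. After that, as long as some member of $X$ is absent from a leaf, some absent member is just below a formula that is present, and a splitting rule adds it. The process ends in sequents $t\Ra$ with $t$ refuting $s'$. This proves the claim.

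By the claim and weakening, every inference of $\G_\E$ other than cut, if it consists of $X$-sequents, preserves validity on $T$. Cut preserves validity on any set of types. So $T$ is $\G_\E$-stable, and hence realizable. The members of $S$ are valid on $T$, by weakening. Thus $s$ is valid on $T$, and is reached.
\end{proof}

\section{The price of boundedly many premises}
\label{sec:price}

Call a class of frames \textsl{analytic} if some bounded calculus is adequate for it and $\prec$-analytic. Whenever we suppose that a class is analytic, $N\geq1$ denotes a bound on the number of premises in such a calculus. One inference can then consult only $N$ facts about a set of types. The next lemma turns this into a condition that does not mention the calculus.

\begin{lemma}\label{lem:criterion}
Let $\E$ be analytic, and let $T$ be a set of $X$-types, with $X$ finite and closed. Suppose that every $t\in T$ has the following property:
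\begin{equation}\tag{$*$}
\text{any set of at most $N$ $X$-sequents valid on $T$ has an $\E$-model that realizes $t$.}
\end{equation}
Then $T$ is realizable in $\E$.
\end{lemma}
\begin{proof}
By adequacy, the conclusion of any inference is valid in every $\E$-model of its premises. So $(*)$ implies that $T$ is stable for the calculus. Let $S$ be the set of all $X$-sequents valid on $T$. Its models are exactly the models all of whose types lie in $T$. If some $t\in T$ is realized in no $\E$-model of $S$, then $t\Ra$ has a derivation from $S$ consisting of $X$-sequents. By stability $t\Ra$ is valid on $T$, which is absurd.
\end{proof}

Two observations will help in checking $(*)$. First, it holds for any type realized in an $\E$-model all of whose types lie in $T$. Second, say that $t$ lies \textsl{between} $t_1$ and $t_2$ if $t_1\cap t_2\subseteq t$. If a member of $T$ lies between $t_1$ and $t_2$, then no sequent valid on $T$ is refuted by both $t_1$ and $t_2$.

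In all our applications $X$ contains $q_i$ and $\ineg q_i$ for $i\in[n]=\{1,\dots,n\}$, where the $q_i$ are variables and $n$ is large. The \textsl{input} of a type $t$ is $\{i\mid q_i\in t\}$, and its \textsl{output} is $\{i\mid\Box q_i\in t\}$. In a model, the output of a world is the intersection of the inputs of its successors.

\subsection{A Euclidean obstruction}
Let $\F_5$ be the frame with three worlds $r,u,v$ and relation $\{\tup{r,u}\}\cup\{u,v\}^2$.

\begin{lemma}\label{lem:euclid}
Suppose that $\F_5\in\E$, and that in every frame of $\E$ we have $R(y)=R(z)$ whenever $xRyRz$ and $z$ is not a dead end. Then $\E$ is not analytic.
\end{lemma}
\begin{proof}
Suppose that it is, and take $n>N$. Let $X=\{\top,\uneg\top\}\cup\{q_i,\ineg q_i\mid i\in[n]\}$. Write $(I,O)$ for the type that contains $\top$ and $\Dia\top$ and has input $I$ and output $O$. Put
\[
T=\{(\varnothing,[n]),\ (\varnothing,\varnothing)\}\cup\{([n],\{i\}),\ (\{i\},\varnothing)\mid i\in[n]\}.
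\]
Giving $r,u,v$ the inputs $[n],\{i\},\varnothing$ produces the types $([n],\{i\})$, $(\{i\},\varnothing)$ and $(\varnothing,\varnothing)$. So these types satisfy $(*)$.

Giving $r,u,v$ the inputs $\varnothing,[n],\{i\}$ produces a model $\M_i$ with the types $(\varnothing,[n])$, $([n],\{i\})$ and $(\{i\},\{i\})$. Only the last is outside $T$. For $i\neq i'$, the type $(\varnothing,\varnothing)$ lies between $(\{i\},\{i\})$ and $(\{i'\},\{i'\})$. So a sequent valid on $T$ fails in at most one $\M_i$. As $n>N$, the type $(\varnothing,[n])$ also satisfies $(*)$.

By Lemma~\ref{lem:criterion}, some $\E$-model with all its types in $T$ has a world $x$ of type $(\varnothing,[n])$. This world has a successor $y$, whose input is $[n]$ and whose type is therefore some $([n],\{i\})$. Since $n\geq2$, the world $y$ has a successor $z$ whose input contains $i$ and differs from $[n]$. So $z$ has type $(\{i\},\varnothing)$. Thus $z$ is not a dead end and $R(y)\neq R(z)$, a contradiction.
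\end{proof}

In a Euclidean frame, $xRy$ implies $yRy$, and any two successors of $y$ have the same successors. Since $\F_5$ is serial and Euclidean, we obtain:

\begin{corollary}\label{cor:K5}
Neither $\cls{K5}$ nor $\cls{KD5}$ is analytic.
\end{corollary}

\subsection{Grafting}
The next lemma says that, in an analytic class, a predecessor found in one model can be combined with a future found in another.

\begin{lemma}\label{lem:graft}
Let $\E$ be analytic, let $X_0$ be finite and closed, and let $S_0$ be a set of $X_0$-sequents. Let $r,u$ be worlds of an $\E$-model $\M$, and let $u'$ be a world of an $\E$-model $\M'$ of $S_0$. Suppose that:
\begin{enumerate}
\item[(i)] $r$ and $u'$ have no predecessors, and $r$ is the unique predecessor of $u$;
\item[(ii)] $u$ and $u'$ are not dead ends, and have the same $X_0$-type.
\end{enumerate}
Then some $\E$-model has worlds $r''Ru''$, with the $X_0$-types of $r$ and $u$ respectively, such that $S_0$ holds at $u''$ and throughout $R^+(u'')$.
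\end{lemma}
\begin{proof}
Put $c=2^{|X_0|+1}$ and take $n>cN$. For fresh variables $z,q_1,\dots,q_n$, let $X$ extend $X_0$ by $z$, $\uneg z$ and all $q_i$, $\ineg q_i$. Let $S$ consist of the sequents
\[
z\Ra\alpha,\qquad z\Ra\Box q_1,\dots,\Box q_n,\qquad q_i\Ra\Box q_i,\qquad q_i,A\Ra,
\]
for $\alpha$ in the $X_0$-type of $u$, for $i\in[n]$, and for $(A\Ra)\in S_0$. Let $t$ be the $X$-type that extends the $X_0$-type of $r$, contains $\ov z$ and $\Dia z$, and has empty input and output. Let $T$ consist of $t$ and all $X$-types realized in $\E$-models of $S$. Then $S$ is valid on $T$, and every member of $T$ other than $t$ satisfies $(*)$.

To check $(*)$ for $t$, obtain $\M_i$ from $\M$ by making $z$ true only at $u$, making $q_i$ true exactly outside $\{r,u\}$, and making the other $q_{i'}$ false everywhere. In $\M_i$ the world $r$ has type $t$. The world $u$ satisfies $z$ but not $\Dia z$, and has input $\varnothing$ and output $\{i\}$. Its type belongs to $T$, because it is also the type of $u'$ in the following model of $S$: take $\M'$, with $z$ true only at $u'$, with $q_i$ true exactly outside $\{u'\}$, and with the other $q_{i'}$ false.

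Sort the worlds of $\M$ outside $\{r,u\}$ into at most $c$ kinds, according to their $X_0$-types and to whether they are dead ends. In $\M_i$ each of them falsifies $z$ and $\Dia z$ and has input $\{i\}$. Its output is $[n]$ if it is a dead end, and $\{i\}$ otherwise. Let $\M_0$ be $\M$ with all the fresh variables false, which is a model of $S$. If $x,x'$ are of the same kind and $i\neq i'$, then the type of $x$ in $\M_0$ lies between the type of $x$ in $\M_i$ and that of $x'$ in $\M_{i'}$. Hence a sequent valid on $T$ fails in at most $c$ of the models $\M_1,\dots,\M_n$, and $(*)$ follows.

By Lemma~\ref{lem:criterion}, $t$ is the type of a world $r''$ in an $\E$-model of $S$. Let $u''$ be a successor of $r''$ satisfying $z$. It has the $X_0$-type of $u$ and $u'$, so $S_0$ holds at it. It also satisfies some $\Box q_i$. Then $q_i$, and with it $S_0$, holds throughout $R^+(u'')$.
\end{proof}

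\subsection{Siblings that must agree}
A \textsl{fork} is a world with successors $y,y'$ such that $R(y)$ and $R(y')$ are nonempty and distinct. A \textsl{blow-up} of a frame replaces each world by a nonempty set of copies, with one copy seeing another iff the corresponding originals are so related.

\begin{lemma}\label{lem:siblings}
Let $\E$ be analytic and closed under blow-ups, and suppose that its frames have no forks. Then, in every frame of $\E$, each world with both a predecessor and a successor is reflexive.
\end{lemma}
\begin{proof}
Suppose that $u$ is an irreflexive world of $\F\in\E$ with a predecessor and a successor. Take $n=N+2$, let $a,b$ be further variables, and let $S$ consist of
\[
a\Ra\Dia\top,\qquad a\Ra\Box q_1,\dots,\Box q_n,\qquad b,\Box q_i\Ra\quad(i\in[n]).
\]
In a model of $S$, a world satisfying $\Dia a$ and $\Dia b$ is a fork. So no $\E$-model of $S$ has such a world. Let $X=\cl(S)\cup\{\uneg a,\uneg b\}$. For $m\in[n]$, let $t_m$ be the $X$-type that contains $\ov a,\ov b,\Dia a,\Dia b,\top,\Dia\top$ and has input $[n]\setminus\{m\}$ and output $\varnothing$. Let $T$ consist of the $t_m$ and all types realized in $\E$-models of $S$. Then $S$ is valid on $T$, so $T$ is not realizable. We contradict Lemma~\ref{lem:criterion} by checking $(*)$ for each $t_m$.

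For $i\in[n]$, blow up $\F$ by replacing $u$ with two worlds $u_a,u_b$, and each $x\neq u$ with the worlds $(x,m)$ for $m\in[n]\setminus\{i\}$. Define a model $\M_i$ on this frame as follows. The variable $a$ holds only at $u_a$, and $b$ only at $u_b$. These two worlds have empty input, and $(x,m)$ has input $[n]\setminus\{m\}$. Since $u$ is irreflexive and not a dead end, $u_a$ and $u_b$ have output $\{i\}$. If $xRu$, then $(x,m)$ has type $t_m$. So $\M_i$ realizes $t_m$ whenever $i\neq m$.

Making $b$ false everywhere turns $\M_i$ into a model of $S$, and changes only the types of $u_b$ and its predecessors. Hence $u_b$ is the only world of $\M_i$ whose type is outside $T$. Making $a$ and all the $q_{i'}$ false everywhere also turns $\M_i$ into a model of $S$, and changes the type of $u_b$ only by emptying its output. The resulting member of $T$ lies between the types of $u_b$ in $\M_i$ and in $\M_{i'}$, for any $i'\neq i$. So a sequent valid on $T$ fails in at most one $\M_i$. As each $t_m$ is realized in $N+1$ of these models, $(*)$ follows.
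\end{proof}

\section{No other class will do}
\label{sec:classes}

We now show that every analytic path class $\E$ appears in Table~\ref{tab:systems}. Let $\Sigma$ be the set of conditions $[h,j]$ used to define $\E$, omitting the vacuous condition $[0,1]$.

Until Section~\ref{sec:fun} we assume that functionality is not among the defining conditions. Three facts are then immediate from the form of those conditions. A frame belongs to $\E$ iff all its point-generated subframes do. A blow-up of $\F$ belongs to $\E$ iff $\F$ does. And the restriction of a frame in $\E$ to a nonempty set of worlds belongs to $\E$, provided that it is serial in case seriality is required.

\subsection{Sorting the classes}
Call $\E$ \textsl{layered} if there is $\ell\geq1$ such that, in all its frames,
\begin{equation}\label{eq:layer}
R(u)=R^{m+1}(w)\qquad\text{whenever $m\geq\ell$ and $u\in R^m(w)$.}
\end{equation}

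\begin{lemma}\label{lem:sort}
At least one of the following holds:
\begin{enumerate}
\item[(i)] $\E$ is one of the nine classes in the first three rows of Table~\ref{tab:systems};
\item[(ii)] $\Sigma$ is a nonempty set of conditions $[0,j]$ with $j\geq3$;
\item[(iii)] $\E$ is layered.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose first that all frames in $\E$ satisfy some fixed $[h,j]$ with $h\geq1$ and $h+j\geq2$. Put $\ell=h+j-1$. We show by induction that they satisfy $[m,m+1]$ for all $m\geq\ell$, which is~\eqref{eq:layer}. Consider paths $w=u_0,\dots,u_m$ and $w=v_0,\dots,v_{m+1}$. Let $m=\ell$. Then $v_hRu_j$ by $[h,j]$, so $u_m\in R^h(v_h)$. Also $v_{m+1}\in R^j(v_h)$, and $[h,j]$ gives $u_mRv_{m+1}$. Let $m>\ell$. Then $u_{m-1}Rv_m$ by the induction hypothesis, so $v_{m+1}\in R^m(u_1)$. Also $u_m\in R^{m-1}(u_1)$, and the induction hypothesis gives $u_mRv_{m+1}$.

Suppose now that there is no such $[h,j]$. Then $\Sigma$ contains only conditions $[0,j]$ and possibly $[1,0]$. If $\Sigma\subseteq\{[0,0],[1,0]\}$, we are in case (i). Otherwise $[0,j]\in\Sigma$ for some $j\geq2$. Then $[1,0]\notin\Sigma$, since symmetry and $[0,j]$ together imply $[1,j-1]$. If $\Sigma$ contains $[0,0]$ or $[0,2]$, the frames in $\E$ are transitive. Transitivity implies every $[0,j']$ with $j'\geq1$, so we are again in case (i). What remains is case (ii).
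\end{proof}

\subsection{Long shortcuts}

\begin{lemma}\label{lem:short}
In case \textup{(ii)} of Lemma~\ref{lem:sort}, the class $\E$ is not analytic.
\end{lemma}
\begin{proof}
Let $j\geq3$ be least with $[0,j]\in\Sigma$. Let $S_0$ consist of $c_m\Ra\Dia c_{m+1}$ for $1\leq m<j$, together with $c_j,p\Ra$, where $p$ and the $c_m$ are variables. Put $X_0=\cl(S_0)\cup\{\ineg p\}$.

Base $\M$ on the path $0\to1\to2$ and $\M'$ on the path $1\to2\to\dots\to j$. To each add one more world, which is seen by all worlds and sees only itself. Both frames are serial, and every path of length at least $j$ ends at the added world. So both belong to $\E$. In each model, let $c_m$ hold only at the world $m$, if there is one. Let $p$ hold everywhere except at the world $j$ of $\M'$.

Then $\M'$ is a model of $S_0$. Since $j\geq3$, the world $1$ has the same $X_0$-type in both models. If $\E$ were analytic, Lemma~\ref{lem:graft} with $r=0$ and $u=u'=1$ would give an $\E$-model in which $\Box p$ holds at $r''$, while a path of length $j$ leads from $r''$ to a world where $p$ fails. This contradicts $[0,j]$.
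\end{proof}

\subsection{Layers}

\begin{lemma}\label{lem:nofork}
If $\E$ is layered and analytic, then its frames have no forks.
\end{lemma}
\begin{proof}
Suppose otherwise. By~\eqref{eq:layer}, a path ending in a fork has length less than $\ell$. Among all frames in $\E$, choose a frame $\F$ with a path $x_0,\dots,x_m$ ending in a fork, such that $m$ is as large as possible. Then $x_0$ has no predecessor and $x_m$ is irreflexive. Pick successors $y,y'$ of $x_m$, neither a dead end, with $R(y')\not\subseteq R(y)$. Let $S_0$ consist of
\[
c_i\Ra\Dia c_{i+1}\ \ (0\leq i<m),\quad\ c_m\Ra\Dia a,\quad\ c_m\Ra\Dia b,\quad\ a\Ra\Box p,\quad\ a\Ra\Dia p,\quad\ b,\Box p\Ra,
\]
and put $X_0=\cl(S_0)$. We obtain a model $\M'$ of $S_0$ on $\F$ by making $c_i,a,b$ true only at $x_i,y,y'$ respectively, and $p$ true exactly on $R(y)$. Conversely, in any model, if $c_0$ holds at $x$ and $S_0$ holds on $\{x\}\cup R^+(x)$, then a path of length $m$ leads from $x$ to a fork.

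The worlds $y$ and $y'$ do not both lie on cycles. If they did, with cycles of lengths $e$ and $e'$, both would belong to $R^{1+\ell ee'}(x_m)$, and \eqref{eq:layer} would give $R(y)=R(y')$. Let $u\in\{y,y'\}$ lie on no cycle, put $r=x_m$, and restrict $\F$ to $\{r,u\}\cup R^+(u)$. This restriction is serial if $\F$ is, so it belongs to $\E$. Neither $r$ nor $u$ lies in $R^+(u)$. Hence, in the restriction, $r$ has no predecessor and is the unique predecessor of $u$.

Now blow up each world of $R^+(u)$ into copies indexed by the successors of $x_0$ in $\F$. Define $\M$ on the resulting frame by evaluating the variables at $u$ as at $x_0$ in $\M'$, at each copy with index $v$ as at $v$ in $\M'$, and arbitrarily at $r$. The set $X_0$ contains only variables and negated variables, so $u$ in $\M$ has the same $X_0$-type as $x_0$ in $\M'$. Lemma~\ref{lem:graft}, with $u'=x_0$, yields an $\E$-model in which a path of length $m+1$ leads from $r''$ to a fork. This contradicts the choice of $m$.
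\end{proof}

\begin{lemma}\label{lem:layered}
If $\E$ is layered and analytic, then it is one of the six classes of Lemma~\ref{lem:six}.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:nofork} and~\ref{lem:siblings}, the frames in $\E$ have no forks, and
\begin{equation}\label{eq:refl}
\text{every world with a predecessor and a successor is reflexive.}
\end{equation}
If $xRyRz$ and $z$ is not a dead end, then $y$ and $z$ are both successors of $y$, and so $R(y)=R(z)$. By Lemma~\ref{lem:euclid}, it follows that $\F_5\notin\E$.

Take a frame in $\E$ generated by a world $w$. If all successors of $w$ are dead ends, the frame is a fan or a dead end. Otherwise $w$ has a reflexive successor $u$, by~\eqref{eq:refl}. Put $C=R(u)$. As $u\in R^m(w)$ for all $m\geq1$, condition~\eqref{eq:layer} gives $C=R^{\ell+1}(w)=R^{\ell+2}(w)$, and then $R(v)=C$ for every $v\in C$. In particular, $C$ contains every reflexive successor of $w$.

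We claim that $R(w)=C$, so that the frame is a cluster or a lollipop. This is clear if $w\in C$, so assume $w\notin C$. Then $w$ is irreflexive. If there were some $v\in C\setminus R(w)$, the restriction to $\{w,u,v\}$ would be a copy of $\F_5$. So $C\subseteq R(w)$.

Suppose that there is some $x\in R(w)\setminus C$. It is irreflexive, hence a dead end by~\eqref{eq:refl}. The restriction to $\{w,x,u\}$ belongs to $\E$, and its edges are $wRx$, $wRu$ and $uRu$. In it $w$ has no predecessor and no $R^h(w)$ is empty, so every $[h,j]\in\Sigma$ has $j\geq1$. Add the edge $xRu$. The sets $R^m(w)$ do not change, and for $j\geq1$ we have $R^j(x)=R^j(u)=\{u\}$, where $u$ is seen by all three worlds. So the new frame still belongs to $\E$. But in it $x$ violates~\eqref{eq:refl}. The claim follows.

Thus every point-generated frame in $\E$ is a cluster, a lollipop, a fan or the dead end. The frames of each of these kinds are blow-ups of the smallest one, so $\E$ contains all of them or none. It contains the clusters, which satisfy all the defining conditions. If it contains the fans, it contains the dead end. This leaves six possibilities, and they are the ones listed in Lemma~\ref{lem:six}.
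\end{proof}

\subsection{Functionality}
\label{sec:fun}
Suppose now that functionality is among the defining conditions, and write $f(w)$ for the successor of $w$. The condition $[h,j]$ becomes $f^{h+1}=f^j$. The pairs $\tup{a,b}$ such that $f^a=f^b$ throughout $\E$ form a congruence of the monoid $\tup{\mathbb N,+}$. Such a congruence is either equality or generated by one pair $\tup{m,m+d}$ with $d\geq1$. In the first case $\E=\cls{KF}$. In the second, $\E$ is the class of functional frames with $f^m=f^{m+d}$, and it contains the \textsl{lasso}
\[
0\to1\to\dots\to m+d-1\to m .
\]
The three cases with $m+d\leq2$ are $\cls{KFT}$, $\cls{KFB}$ and $\cls{KF4}$.

\begin{lemma}\label{lem:fun}
If $m+d\geq3$, then $\E$ is not analytic.
\end{lemma}
\begin{proof}
Suppose that it is, take $n$ with $2^n>2^dN$, and let $X=\{q_i,\ineg q_i\mid i\in[n]\}$. Identify each type with the pair $(I,O)$ of its input and output, and put
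\[
T=\{(I,O)\mid |O|\equiv|I|+1\pmod{d+1}\}.
\]
In a functional model the output of $w$ is the input of $f(w)$. If all types lie in $T$, the size of the input thus increases by one, modulo $d+1$, at each step. This is incompatible with $f^m=f^{m+d}$. So the nonempty set $T$ is not realizable.

Let $A\Ra$ be valid on $T$ and refuted by some type. Then fewer than $d$ of the formulas $q_i$ are absent from this sequent. Otherwise we could change the signs of absent formulas so as to move a refuting type into $T$. The same holds for the formulas $\ineg q_i$. Hence at most $2^d$ sets occur as inputs or outputs of types refuting $A\Ra$.

Given at most $N$ sequents valid on $T$, we may therefore choose $Y\subseteq[n]$ that is neither the input nor the output of any type refuting one of them. Given also $(I,O)\in T$, take the lasso with input $I$ at $0$, input $O$ at $1$, and input $Y$ elsewhere. The world $0$ has type $(I,O)$, the world $1$ has output $Y$, and all other worlds have input $Y$. So the given sequents are valid in this model. Thus $(*)$ holds, contradicting Lemma~\ref{lem:criterion}.
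\end{proof}

Lemmas~\ref{lem:sort}, \ref{lem:short}, \ref{lem:layered} and~\ref{lem:fun}, together with Proposition~\ref{prop:cut}, complete the proof of Theorem~\ref{thm:main}(1).

\section{Analyticity regained}
\label{sec:regained}

\subsection{A few more negations}
A \textsl{modality} is a finite word over $\Box$ and $\Dia$. Two modalities $\mu,\nu$ are \textsl{equivalent in $\E$} if $\mu p$ and $\nu p$ hold at the same worlds in every $\E$-model.

\begin{lemma}\label{lem:modalities}
Suppose that $\E$ is layered and satisfies some $[h,j]$ with $j\neq h+1$. Then, for some $k$, every modality of length $k$ is equivalent in $\E$ to a shorter one.
\end{lemma}
\begin{proof}
Put $c=\ell+h+j+2$, $d=|j-h-1|$ and $k=c+d+1$. We show that $\mu=Q_1\dots Q_k$ is equivalent to $\nu=Q_1\dots Q_cQ_k$. Fix a world $w$ in an $\E$-model, and write $L_m=R^m(w)$. If $L_c$ is empty, the value of $Q_1\dots Q_c\gamma$ at $w$ does not depend on $\gamma$, and we are done.

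Otherwise take a path $w=x_0,\dots,x_c$. Applying $[h,j]$ at $x_\ell$ gives $x_{\ell+h}Rx_{\ell+j}$. So $x_{\ell+j}\in L_{\ell+j}\cap L_{\ell+h+1}$, and $L_{\ell+j+1}=L_{\ell+h+2}$ by~\eqref{eq:layer}. It follows that $L_{m+d}=L_m$ for all $m\geq c$, and that no $L_m$ is empty. By~\eqref{eq:layer} again, for any modality $\rho$ of length $e\geq1$, the signed formula $\rho p$ holds at a world of $L_\ell$ iff $p$ holds everywhere in $L_{\ell+e}$ (if $\rho$ ends in $\Box$) or somewhere in $L_{\ell+e}$ (if $\rho$ ends in $\Dia$). Since $L_k=L_{c+1}$, the signed formulas $Q_{\ell+1}\dots Q_kp$ and $Q_{\ell+1}\dots Q_cQ_kp$ agree on $L_\ell$. So $\mu p$ and $\nu p$ agree at $w$.
\end{proof}

Given a path class $\E$, let $\E_0$ be $\cls{KF}$ if functionality is among its defining conditions. Otherwise let $\E_0$ be $\cls{KD}$ if seriality is among them, and $\cls K$ if not. Let $\G^k_\E$ extend $\G_{\E_0}$ by the axioms
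\[
\mu\alpha\Ra\nu\alpha ,
\]
for all modalities $\mu,\nu$ of length at most $k$ such that $\mu p\Ra\nu p$ is valid in every $\E$-model. These axioms amount to finitely many basic rules without premises, and $\G^k_\E$ is sound for $\E$.

\begin{proposition}\label{prop:k}
If $\E$ is a path class outside Table~\ref{tab:systems}, then $\G^k_\E$ is adequate for $\E$ and $\prec_k$-analytic for some $k$.
\end{proposition}
\begin{proof}
The number $k$, which depends only on $\E$, is chosen in each case below. Put $X=\cl(S\cup\{s\})$, and suppose that $s$ has no derivation from $S$ consisting of $X^k$-sequents. Apply Lemma~\ref{lem:canon} to $\G^k_\E$ and $X^k$, and then Lemma~\ref{lem:stable} to $\E_0$. We get a finite $\E_0$-model $\M$ of $S$, with relation $R$, in which $s$ fails at some world $w$ and the new axioms are valid for all $\alpha\in X^\pm$. It suffices to find an $\E$-model that realizes the $X$-type of $w$, and realizes only $X$-types occurring in $\M$.

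In the first two cases we enlarge the relation. By Lemma~\ref{lem:label}, replacing $R$ with $R'\supseteq R$ preserves all $X$-types, provided that for every $\Box\alpha\in X^\pm$,
\begin{equation}\label{eq:enlarge}
\text{if $uR'v$ and $\Box\alpha$ holds at $u$ in $\M$, then $\alpha$ holds at $v$ in $\M$.}
\end{equation}
Such a replacement also preserves seriality. By Lemma~\ref{lem:sort} and Section~\ref{sec:fun}, the following four cases are exhaustive, functionality being required only in the last.

\smallskip\noindent\textbf{(A) $\Sigma$ consists of conditions $[0,j]$ with $j\geq3$.}
Let $H$ be the submonoid of $\tup{\mathbb N,+}$ generated by the numbers $j-1$. Finitely many of these already generate $H$; let $k$ bound the corresponding numbers $j$. For each of those, the axiom $\Box\alpha\Ra\Box^{j-1}\Box\alpha$ shows that $\Box\alpha$ is preserved along paths of length $j-1$. So it is preserved along paths whose length lies in $H$, and $R'=\bigcup_{m\in H}R^{m+1}$ satisfies~\eqref{eq:enlarge}. For $[0,j]\in\Sigma$, a sum of $j$ numbers from $H+1$ lies in $H+1$. Thus $R'$ satisfies $\Sigma$.

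\smallskip\noindent\textbf{(B) $\E$ is layered, and some $[h,j]\in\Sigma$ has $j\neq h+1$.}
Take $k$ from Lemma~\ref{lem:modalities}. Every modality $\mu$ is equivalent in $\E$ to some $\mu'$ of length less than $k$ such that $\mu\alpha$ and $\mu'\alpha$ agree throughout $\M$ for all $\alpha\in X^\pm$. This follows by induction on $\mu$: given $Q\mu$, pass to $Q\mu'$, and shorten it by two of the new axioms if it has length $k$. Consequently, whenever $\mu p\Ra\nu p$ is valid in all $\E$-models, $\mu\alpha\Ra\nu\alpha$ is valid in $\M$ for $\alpha\in X^\pm$, whatever the lengths of $\mu$ and $\nu$.

Let $Y$ be the set of all $\mu\alpha$ with $\mu$ a modality and $\alpha\in X^\pm$. It is closed under $\Box$, $\Dia$ and change of sign. Put $uR'v$ iff, for every $\gamma\in Y$, the truth of $\Box\gamma$ at $u$ implies the truth of $\gamma$ at $v$, both in $\M$. Equivalently, the truth of $\gamma\in Y$ at $v$ always implies that of $\Dia\gamma$ at $u$. Then $R'$ includes $R$ and satisfies~\eqref{eq:enlarge}. Let $[h',j']\in\Sigma$, $u\in (R')^{h'}(x)$ and $v\in(R')^{j'}(x)$. If $\gamma\in Y$ and $\Box\gamma$ holds at $u$, then $\Dia^{h'}\Box\gamma$ holds at $x$. Hence so does $\Box^{j'}\gamma$, and $\gamma$ holds at $v$. So $uR'v$, and $R'$ satisfies $\Sigma$.

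\smallskip\noindent\textbf{(C) $\Sigma$ is a nonempty set of conditions $[h,h+1]$ with $h\geq1$.}
Let $\ell$ be the least such $h$, and put $k=\ell+1$. By the axioms $\Dia^\ell\Box\alpha\Ra\Box^\ell\Box\alpha$, the worlds in any set $R^\ell(x)$ agree on all $\Box\alpha\in X^\pm$. Choose a path $w=x_0,x_1,\dots$ that is infinite if possible, and otherwise of greatest length. This can be done because $\M$ is finite. For each index $m$ of the path, put
\[
L_m=R^m(w)\ \text{ if }m\leq\ell,\qquad\quad L_m=R^\ell(x_{m-\ell})\ \text{ if }m\geq\ell .
\]
Then $x_m\in L_m$. Form a frame whose worlds are the pairs $(m,u)$ with $u\in L_m$. Its edges go from $(m,u)$ to $(m+1,v)$ whenever $uRv$ or $m\geq\ell$. This frame satisfies $[h,h+1]$ for all $h\geq\ell$, and it is serial if $\M$ is. Label $(m,u)$ by the $X$-type of $u$.

We check the hypothesis of Lemma~\ref{lem:label}. If $m<\ell$, the successors of $(m,u)$ correspond exactly to those of $u$; when $m$ is the last index, $u$ is a dead end by the choice of the path. Let $m\geq\ell$, so that all of $L_m$ agrees with $x_m$ on every $\Box\alpha\in X^\pm$. If $m$ is the last index, then $x_m$ is a dead end and all these hold at $u$, as required. Otherwise
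\[
R(x_m)\subseteq L_{m+1}\subseteq\textstyle\bigcup_{u'\in L_m}R(u').
\]
So $\Box\alpha$ holds at $u$ iff $\alpha$ holds throughout $L_{m+1}$.

\smallskip\noindent\textbf{(D) $\E$ is the class of functional frames with $f^m=f^{m+d}$.}
Put $k=m+d$. Now $\M$ is functional, and by the axioms $\Box^m\alpha\Ra\Box^{m+d}\alpha$ its worlds $f^m(w)$ and $f^{m+d}(w)$ have the same $X$-type. Label each world $i$ of the lasso by the $X$-type of $f^i(w)$, and apply Lemma~\ref{lem:label}.
\end{proof}

\subsection{Euclidean frames}
Let $\pi$ extend $\pi_{\mathrm K}$ by the pairs $\tup{\Box\Box\beta;\Box\Box\beta}$ and $\tup{\ov{\Box\Box\beta};\ov{\Box\Box\beta}}$. Let $\mathrm{PK5}$ consist of $\Pz$, the rule $\rBox$, and the axioms
\[
\Dia\Box\alpha\Ra\Box\Box\alpha\qquad\text{and}\qquad\Box\Box\alpha\Ra\Box\alpha .
\]
Let $\mathrm{PKD5}$ also contain $\rSer$.

\begin{proposition}\label{prop:K5}
The systems $\mathrm{PK5}$ and $\mathrm{PKD5}$ are $\prec_1$-analytic, and are adequate for $\cls{K5}$ and $\cls{KD5}$ respectively.
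\end{proposition}
\begin{proof}
In a Euclidean frame, $wRv$ implies $v\in R(v)=R^2(w)=R^2(v)$. Soundness follows.

Put $X=\cl(S\cup\{s\})$, and suppose that $s$ has no derivation from $S$ consisting of $X^1$-sequents. Take a stable set of $X^1$-types from Lemma~\ref{lem:canon}, and turn it into a model $\M$ as in the first case of Lemma~\ref{lem:stable}. Then $\M$ is a model of $S$, serial if $\rSer$ is present, and $s$ fails at some world $w$. Restrict $\M$ to $\{w\}\cup U$, where $U=R^+(w)$; this changes no types.

Let $\Box\alpha\in X^\pm$. Both axioms for $\alpha$ are $X^1$-sequents, so they are valid in $\M$. By the choice of $\pi$, the value of $\Box\Box\alpha$ is the same at all worlds. Suppose that $\Box\alpha$ holds at some $u\in U$. Then $\Dia\Box\alpha$ holds at a predecessor of $u$. So $\Box\Box\alpha$ holds there, and hence everywhere. Then $\Box\alpha$ holds everywhere, and $\alpha$ holds throughout $U$. Thus the Euclidean relation $R'=R\cup(U\times U)$ satisfies~\eqref{eq:enlarge}, and gives the required countermodel.
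\end{proof}

Corollaries~\ref{cor:analytic} and~\ref{cor:K5} and Propositions~\ref{prop:k} and~\ref{prop:K5} together prove Theorem~\ref{thm:main}(2).

\section{What remains possible}
\label{sec:coda}

\lead{Eight systems and three questions}
The three questions from Section~\ref{sec:intro} now have answers. Euclidean frames have no adequate $\prec$-analytic finite basic system, but have a $\prec_1$-analytic one. The framework of basic systems is not to blame, since no other bounded calculus does better. Every combination of seriality, reflexivity, functionality, symmetry, transitivity and the Euclidean property is a path class, and so is covered by Theorem~\ref{thm:main}. And cut is not admissible in $\mathrm{PKB}$, although it becomes so after the splitting rules are added.

\lead{Positive relatives}
Several ingredients above come from earlier work. For the first thirteen classes of Table~\ref{tab:systems} the rules are negative counterparts of familiar ones, and building models from saturated sequents is the method of~\cite{Tak18,LA}. Eight of the nineteen classes were already treated in~\cite{LMZ}. Proposition~\ref{prop:K5} is the negative counterpart of the theorem of~\cite{Tak01}. The proof of Lemma~\ref{lem:euclid} also works in the usual modal language, reading $\Dia\top$ as the denial of $\Box\bot$. So some modification of the subformula property is unavoidable for K5 too, as far as bounded calculi and derivations from assumptions are concerned.

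The division in Lemma~\ref{lem:sort}, and the kind of path-chasing behind it, go back to the analysis of Horn conditions by Hemaspaandra and Schnoor~\cite{HS}, whose concern was complexity. Cases (A) and (B) of Proposition~\ref{prop:k} adapt filtration arguments in the style of~\cite{Gab}. The idea of reducing a logic to a weaker one through a restricted stock of axiom instances may be found in~\cite{Kra,CLR21}.

\lead{The road ahead}
Our impossibility proofs use derivations from assumed sequents. They leave open whether a path class outside Table~\ref{tab:systems} can have a finite basic system that is analytic merely for derivations without assumptions. They also say nothing about hypersequents, nested sequents, or rules with unboundedly many premises. We have determined the least $k$ in Theorem~\ref{thm:main}(2) only for the nineteen classes and the two Euclidean ones. Finally, the lemmas of Section~\ref{sec:price} are not confined to path classes, and it would be interesting to know whether they suffice for a classification of all classes defined by universal Horn conditions.

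\begin{thebibliography}{99}

\bibitem{BG} N.~Bezhanishvili and S.~Ghilardi. The bounded proof property via step algebras and step frames. \emph{Annals of Pure and Applied Logic}, 165:1832--1863, 2014.

\bibitem{CLR21} A.~Ciabattoni, T.~Lang, and R.~Ramanayake. Bounded-analytic sequent calculi and embeddings for hypersequent logics. \emph{Journal of Symbolic Logic}, 86:635--668, 2021.

\bibitem{CLR23} A.~Ciabattoni, T.~Lang, and R.~Ramanayake. Cut-restriction: from cuts to analytic cuts. In \emph{Proceedings of LICS 2023}. arXiv:2304.13657.

\bibitem{DM} A.~Dod\'o and J.~Marcos. Negative modalities, consistency and determinedness. \emph{Electronic Notes in Theoretical Computer Science}, 300:21--45, 2014.

\bibitem{Gab} D.~M. Gabbay. A general filtration method for modal logics. \emph{Journal of Philosophical Logic}, 1:29--34, 1972.

\bibitem{GMS} J.~de~Groot, J.~Marcos, and R.~Stefanes. Intrinsic and relative characterization results for logics with negative modalities. arXiv:2512.15496, 2025.

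\bibitem{HS} E.~Hemaspaandra and H.~Schnoor. On the complexity of elementary modal logics. In \emph{Proceedings of STACS 2008}. Full version: arXiv:0802.1884.

\bibitem{Kra} M.~Kracht. Reducing modal consequence relations. \emph{Journal of Logic and Computation}, 11:879--907, 2001.

\bibitem{LA} O.~Lahav and A.~Avron. A unified semantic framework for fully structural propositional sequent systems. \emph{ACM Transactions on Computational Logic}, 14(4):27, 2013.

\bibitem{LMZ} O.~Lahav, J.~Marcos, and Y.~Zohar. Sequent systems for negative modalities. \emph{Logica Universalis}, 11:345--382, 2017. arXiv:1706.05945.

\bibitem{LP} B.~Lellmann and D.~Pattinson. Correspondence between modal Hilbert axioms and sequent rules with an application to S5. In \emph{Proceedings of TABLEAUX 2013}.

\bibitem{Mar} J.~Marcos. Nearly every normal modal logic is paranormal. \emph{Logique et Analyse}, 48:279--300, 2005.

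\bibitem{Tak92} M.~Takano. Subformula property as a substitute for cut-elimination in modal propositional logics. \emph{Mathematica Japonica}, 37:1129--1145, 1992.

\bibitem{Tak01} M.~Takano. A modified subformula property for the modal logics K5 and K5D. \emph{Bulletin of the Section of Logic}, 30:115--122, 2001.

\bibitem{Tak18} M.~Takano. A semantical analysis of cut-free calculi for modal logics. \emph{Reports on Mathematical Logic}, 53:43--65, 2018.

\end{thebibliography}

\end{document}
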